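# Asymptotically Optimal Locally Private Frequent Substrings via Split Averaging

Claude

*Autonomous unpublished manuscript*

## Abstract

Each of $n$ users holds a string of length at most $L$. Under $\varepsilon$-local differential privacy (LDP), a server wants to learn, for every pattern, how many of these strings contain it. Optimal LDP algorithms are known when only whole strings are counted. We determine the optimal worst-case error for substrings, up to constant factors, for every number of rounds of interaction.

Let $N=\varepsilon^2n$, let $\log N\le L\le N^{0.4}$, and let the failure probability be inverse polynomial in $N$. With one round, the optimal error is $\Theta(\varepsilon^{-1}L\sqrt{n\log N})$. With two rounds it is $\Theta(\varepsilon^{-1}\sqrt{nL}\,\log N)$, and no fully interactive protocol does better. Our bounds are also tight for shorter strings and in their dependence on the failure probability. In both algorithms each user sends one bit, and the server takes time $n\cdot\mathrm{poly}(L,\log n)$. The two-round algorithm averages over the ways of splitting a pattern in two. This makes all the long patterns together no more expensive than those of length $O(\log N)$.

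## 1 Introduction

Locally private frequency estimation is often motivated by text, such as popular phrases and URLs (Fanti et al., 2016; Apple, 2017). The standard formulation treats a user's string as an indivisible item. A popular phrase, however, usually sits inside many different messages, none of which is popular. Finding it requires counting substrings.

Let $\mathcal U$ be a set of $n$ users. User $u$ holds a string $v^{(u)}$ of length at most $L$ over an alphabet $\Sigma$ of size $\sigma$. A *pattern* is a nonempty string, and $P\sqsubseteq S$ means that $P$ occurs contiguously in $S$. The frequency of $P$ is
$$f_{\mathcal U}[P]\doteq|\{u\in\mathcal U:P\sqsubseteq v^{(u)}\}|.$$

**Definition 1.1 ($\varepsilon$-LDP Protocol).** In each round of a protocol, the server broadcasts a message. Each user then replies as a function of their string, their private coins and the public history. The *transcript* consists of all messages and all public and server coins. The protocol is $\varepsilon$-LDP if changing one user's string changes the probability of any set of transcripts by a factor of at most $e^\varepsilon$. A *fully interactive* protocol may use any number of rounds and may query a user repeatedly.

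**Definition 1.2 (Substring Histogram).** A substring histogram is a list of pairs $(P,\hat f[P])$, with $\hat f[P]\doteq0$ for unlisted patterns. A protocol has error $\lambda$ and failure probability $\beta$ if, on every dataset, $\max_P|\hat f[P]-f_{\mathcal U}[P]|\le\lambda$ with probability at least $1-\beta$.

For whole items from a domain of size $d$, the optimal error is $\Theta(\varepsilon^{-1}\sqrt{n\ln(d/\beta)})$ (Bassily and Smith, 2015; Bun et al., 2019). Wu and Wirth (2022) showed that sketching and hierarchical search attain it in one round, for inverse polynomial $\beta$. Their algorithm, **HadaHeavy**, exploits the fact that prefixes of frequent strings are frequent.

Substrings have the same monotonicity, but a user now contributes up to $\Theta(L^2)$ patterns. Sampling one of them and running **HadaHeavy** gives error of order $L^{5/2}\sqrt n/\varepsilon$ on binary strings. These patterns overlap heavily, and it is unclear how much a local protocol can gain from the overlap.

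> **Research Question:** What is the optimal error of a locally private substring histogram? Do sketching and hierarchical search still attain it, and is one round still enough?

### 1.1 Our Contributions

We write $\log$ for the base-two logarithm, and define
$$N\doteq\varepsilon^2n,\quad \Lambda\doteq\min\{L,\log N\},\quad \ell\doteq\min\{L\log\sigma,\log N\},\quad \Xi\doteq\ell+\ln(1/\beta).$$
Throughout, $L$ exceeds a sufficiently large absolute constant, and
$$\varepsilon\le1,\qquad\beta\le1/8,\qquad2\le\sigma\le\sqrt N,\qquad L^2\ln(1/\beta)\le N^{0.9}.\tag{1}$$
Hence $N$, $\Lambda$ and $\ell$ are large, and $L^2\Xi\le N^{0.9}\log N$. Some condition like the last one in (1) is needed, since the one-round bound below reaches the trivial value $n$ when $L^2\Xi=N$.

**Theorem 1.3.** *The smallest error of an $\varepsilon$-LDP substring histogram with failure probability $\beta$ is*
$$\Theta\Big(\frac L\varepsilon\sqrt{n\,\Xi}\Big)\quad\text{for one-round protocols,}$$
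$$\Theta\Big(\frac1\varepsilon\sqrt{n\,L\,\Lambda\,\Xi}\Big)\quad\text{for two-round protocols, and also for fully interactive protocols.}$$

A sketch-based hierarchical search, **GramHist**, attains the first bound. Our two-round algorithm, **SplitHist**, attains the second. Thus, for a given relative error and up to logarithmic factors, the number of users required is quadratic in $L$ with one round and linear in $L$ with two. The one-round lower bound holds even for separating frequent patterns from patterns that nobody holds.

Table 1 summarizes the results. The $\tilde O$ notation hides factors polynomial in $L$, $\log n$ and $\ln(1/\beta)$. This is the convention of Wu and Wirth, applied to a domain of size about $\sigma^L$.

| Algorithm | Rounds | Server Time | Server Mem | Worst-Case Error | Lower Bound |
|---|---|---|---|---|---|
| Sampling and **HadaHeavy** | 1 | $\tilde O(n)$ | $\tilde O(\sqrt n)$ | $O(\varepsilon^{-1}L^{5/2}\sqrt n)$ | |
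| **GramHist** | 1 | $\tilde O(n)$ | $\tilde O(\sqrt n)$ | $O(\varepsilon^{-1}L\sqrt{n\log N})$ | Matching, for one round |
| **SplitHist** | 2 | $\tilde O(n)$ | $\tilde O(n)$ | $O(\varepsilon^{-1}\sqrt{nL}\log N)$ | Matching, for any number of rounds |

*Table 1: Bounds for $\sigma=2$, $L\ge\log N$ and $\beta=N^{-\Theta(1)}$. Each user sends one bit and takes $\tilde O(1)$ time. In the second round of* **SplitHist**, *users have random access to a public table of size $\tilde O(n)$.*

## 2 Preliminaries

### 2.1 Tasks and Randomized Response

Each round of our algorithms consists of *tasks*, whose probabilities sum to one. Independent public coins assign each user of the round to one task. The user computes a sign $\zeta\in\{\pm1\}$. They report $y=\zeta$ with probability $e^\varepsilon/(e^\varepsilon+1)$, and $y=-\zeta$ otherwise (Warner, 1965). Then $\mathbb E[C_\varepsilon y]=\zeta$, where $C_\varepsilon\doteq(e^\varepsilon+1)/(e^\varepsilon-1)\le3/\varepsilon$.

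No user reports twice, so our algorithms are $\varepsilon$-LDP. Running times count operations on real numbers at unit cost.

### 2.2 Strings and Trees

A string $P$ has *period* $r$ if $P[i]=P[i+r]$ whenever both are defined.

**Fact 2.1 (Fine and Wilf, 1965).** *A string of length at least $r+r'$ with periods $r$ and $r'$ has period $\gcd(r,r')$.*

**Fact 2.2 (Sleator and Tarjan, 1983).** *A rooted tree with $V$ nodes can be partitioned in linear time into downward paths, called heavy paths, so that a path from the root switches heavy path at most $\log V$ times.*

### 2.3 Transcripts

For a function $\phi$ and a signed measure $\pi$, let $\langle\phi,\pi\rangle\doteq\sum_v\phi(v)\pi(v)$. We write transcripts as if they were discrete. In general, probabilities should be read as densities. The lower bounds use the following standard product form, proved in the Appendix.

**Fact 2.3.** *For every $\varepsilon$-LDP protocol there are numbers $\rho(y)\ge0$ and functions $\phi_{u,y}$, with $|\phi_{u,y}|\le1/2$, such that the following holds. If the users' strings are drawn independently from $\pi$, then transcript $y$ has probability*
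$$\Pr{}_\pi[y]=\rho(y)\prod_{u}\big(1+\varepsilon\langle\phi_{u,y},\pi\rangle\big).$$

## 3 Frequency Oracle

We need oracles for users who hold many items. Their error must grow with the square root of the number of items, with no further logarithmic loss.

**Theorem 3.1 (Sparse Vectors).** *Suppose each of at most $n$ users holds a vector $x^{(u)}\in\{-1,0,1\}^D$ with at most $s$ nonzero entries. There is a task which, run with probability $p$, has the following guarantee. Fix a query $a\in\mathbb R^D$ with at most $s'$ nonzero entries, and fix $1\le\xi\le np$. With probability at least $1-2e^{-\xi}$, the server estimates $\sum_u\langle a,x^{(u)}\rangle$ with error*
$$O\big(\varepsilon^{-1}\|a\|_2\sqrt{s\,n\,\xi/p}\big).$$
*Up to factors $\mathrm{poly}(s,s',\log D)$, the server takes time $n+D$ and memory $D$, and each user and each query takes constant time.*

Combining this with a sketch removes the dependence on the dimension.

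**Corollary 3.2 (Algorithm SetOracle).** *Suppose each of at most $n$ users holds a set of at most $L$ patterns, each of length at most $L$. For $1\le\xi\le np/8$, there is a task which, run with probability $p$, has the following guarantee. With probability at least $1-e^{-\xi}$, it estimates the number of users holding a fixed pattern with error $O(\varepsilon^{-1}\sqrt{nL\xi/p})$. For $\xi\in O(\Xi)$, the server takes time $\tilde O(n)$ and memory $\tilde O(\sqrt n)$, and each user and each query takes time $\tilde O(1)$.*

### 3.1 A General Framework

**Dimension Reduction.** Pad $D$ to a power of two, at least 2, and index the coordinates by $c\in\{0,1\}^{\log D}$. Let $q$ be the least prime with $q\ge\max\{s,s'\}\log D$. Read $c$ as the coefficients of a polynomial over $\mathbb F_q$. Let $\Phi$ be the $q^2\times D$ matrix whose column $c$ equals $q^{-1/2}$ on the graph of that polynomial, and zero elsewhere.

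The columns are unit vectors, and distinct columns have inner product between $0$ and $(\log D)/q$. By Gershgorin's theorem,
$$\|\Phi b\|_2^2\le2\|b\|_2^2\quad\text{whenever $b$ has at most $\max\{s,s'\}$ nonzero entries.}\tag{2}$$

**Reporting.** Each participating user has a public uniform $r\in\{0,1\}^{\log D}$ and a public standard Gaussian vector $\gamma\in\mathbb R^{q^2+1}$, all independent. Let $H_r$ be the diagonal matrix with entries $(-1)^{\langle r,c\rangle}$.

The user computes $\Phi H_rx^{(u)}$ and appends one coordinate to obtain a vector $z$ of norm exactly $\sqrt{2s}$. This is possible by (2). The user reports $\mathrm{sign}\langle\gamma,z\rangle$ through randomized response.

From the report $y$, the server forms $\hat z\doteq C_\varepsilon\sqrt{\pi s}\,y\,\gamma$ and drops its last coordinate. It answers query $a$ with $\langle a,\hat x\rangle$, where
$$\hat x\doteq\frac1p\sum_{\text{participants}}H_r\Phi^{T}\hat z.$$

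### 3.2 Utility Analysis

*Proof of Theorem 3.1.* By rotation invariance, $\mathbb E[\gamma\,\mathrm{sign}\langle\gamma,z\rangle]=\sqrt{2/\pi}\,z/\|z\|_2$. Hence $\mathbb E[\hat z\mid r]=\Phi H_rx^{(u)}$. Averaging over $r$ cancels the off-diagonal entries of $H_r\Phi^T\Phi H_r$, and its diagonal entries are $1$. Therefore $Z_u\doteq\langle\Phi H_ra,\hat z\rangle$ has mean $\langle a,x^{(u)}\rangle$.

Since $|y|=1$, inequality (2) shows that $|Z_u|$ is stochastically dominated by $\tau|\mathcal N(0,1)|$, where $\tau\doteq C_\varepsilon\sqrt{2\pi s}\,\|a\|_2$. Let $Y_u$ equal $Z_u/p$ if $u$ participates, and zero otherwise. The $Y_u$ are independent, and for all integers $k\ge2$,
$$\mathbb E|Y_u|^k\le\frac{k!}{2}\cdot\frac{\tau^2}{p}\cdot\Big(\frac\tau p\Big)^{k-2}.$$
Bernstein's inequality (Fact A.1) bounds the error by $\tau\sqrt{2n\xi/p}+\tau\xi/p$. The first term dominates because $\xi\le np$.

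To compute $\hat x$, the server adds up the vectors $\hat z$ that share a value of $r$. It applies the fast Hadamard transform to each of their $q^2$ coordinates, and takes the inner product of the $c$-th resulting vector with column $c$ of $\Phi$. ∎

*Proof of Corollary 3.2.* Let $k\doteq\lceil\xi\rceil+2$. Independently draw pairwise independent hash functions $h_1,\dots,h_k$ into $W$ buckets, where $W$ is the least power of two with $W\ge1000L\sqrt n$. A user's vector has a $1$ in coordinate $(i,h_i(P'))$ for each $i$ and each pattern $P'$ they hold. We apply Theorem 3.1 with $s=kL$ and $s'=k$.

Fix a pattern $P$ held by $f$ users. Let $t_i$ be the sum of coordinate $(i,h_i(P))$ over all users, and let $\hat t_i$ be its estimate. The oracle returns the median of the $\hat t_i$.

*Collisions.* We have $t_i\ge f$ and $\mathbb E[t_i-f]\le nL/W$, so $t_i-f>\sqrt n$ with probability at most $1/1000$. These events are independent. At least $k/4$ of them occur with probability at most $2^k1000^{-k/4}\le e^{-k}$.

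*Noise.* Fix the hash functions. Apply Theorem 3.1, with $2k\le np$ in place of $\xi$, to each of the $2^k$ signed sums of these $k$ coordinates. With probability at least $1-2e^{-k}$,
$$\frac1k\sum_i|\hat t_i-t_i|\in O\big(\varepsilon^{-1}\sqrt{nLk/p}\big).$$
Fewer than $k/4$ terms exceed four times this average.

So, with probability at least $1-3e^{-k}\ge1-e^{-\xi}$, more than half of the $\hat t_i$ have the claimed accuracy. Then so does their median. ∎

### 3.3 Comparison With Previous Approaches

These oracles are assembled from known parts. Reporting a noisy side of a random hyperplane adapts the mechanism of Duchi et al. (2018). The matrix $\Phi$ is due to Kautz and Singleton (1964) and DeVore (2007). Combining a median sketch with the fast Hadamard transform follows Wu and Wirth (2022). Zhou et al. (2022) obtained the $\sqrt s$ dependence for sparse vectors, up to logarithmic factors.

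## 4 Substring Histogram

This section proves the upper bounds of Theorem 1.3.

**Theorem 4.1.** *With failure probability $\beta$:*

1. **GramHist** *uses one round and has error $O(\varepsilon^{-1}L\sqrt{n\Xi})$.*
2. *For $L>\log N$,* **SplitHist** *uses two rounds and has error $O(\varepsilon^{-1}\sqrt{nL(\log N)\Xi})$.*

*Their running times and memory usage are those in Table 1.*

When $L\le\log N$, the two bounds of Theorem 1.3 coincide, and **GramHist** attains both.

Every task below has probability $p\in\Omega(1/L)$ and is used with $\xi\in O(\Xi)$. The condition $\xi\le np/8$ therefore follows from (1). To keep the running times worst-case, an algorithm aborts if a list outgrows the size bound established in its analysis.

### 4.1 GramHist

For each $j\in[L]$, run **SetOracle** with $p=1/L$ and $\xi=2\Xi$ on the users' sets of length-$j$ substrings. Let $\lambda'\ge\sqrt n/\varepsilon$ be its error bound, so that $\lambda'\in O(\varepsilon^{-1}L\sqrt{n\Xi})$. Let $\mathcal P_0$ contain only the empty string, and set
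$$\mathcal P_j\doteq\{Pc:\ P\in\mathcal P_{j-1},\ c\in\Sigma,\ \hat f[Pc]\ge2\lambda'\}.$$
Output the members of $\mathcal P_1,\dots,\mathcal P_L$ with their estimates.

### 4.2 SplitHist

The first round finds polynomially many candidates. The second estimates their frequencies through the following encoding, which is the main ingredient of the algorithm.

**Theorem 4.2 (Split Encoding).** *Let $\mathcal C$ be a set of at most $K$ patterns of length at most $L$, where $K\ge L$. There are $O(\log L)$ maps $x_j$ from strings of length at most $L$ to $\{-1,0,1\}$-vectors, and numbers $s_j,b_j$, with these properties.*

1. *Every $x_j(S)$ has at most $s_j$ nonzero entries.*
2. *For every $P\in\mathcal C$ there are an index $j$ and a vector $a_P$ with $\|a_P\|_2^2\le b_j$, such that $\langle a_P,x_j(S)\rangle=\mathbb 1[P\sqsubseteq S]$ for all $S$.*
3. *Each $s_jb_j$ is at least $\log K$, and $\sum_js_jb_j\in O(L\log K)$.*

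*The dimensions and the preprocessing time are at most $|\mathcal C|\cdot\mathrm{poly}(L,\log K)$. After preprocessing, the nonzero entries of $x_j(S)$ and $a_P$ can be listed in time $\mathrm{poly}(L,\log K)$.*

Here $\ell=\log N$. Let $\lambda\doteq C\varepsilon^{-1}\sqrt{nL(\log N)\Xi}$ for a large constant $C$. Fair public coins divide the users into $\mathcal U_1$ and $\mathcal U_2$.

**First Round.** For each power of two $q\le L$, run **SetOracle** on the length-$q$ substrings of the users in $\mathcal U_1$. Use equal task probabilities and $\xi=4\Xi$.

Let $\mathcal Q_1$ be the set of letters with estimate at least $\lambda/4$. Let $\mathcal Q_{2q}$ be the set of concatenations of two members of $\mathcal Q_q$ with estimate at least $\lambda/4$. A pattern $P$ with $q\le|P|<2q$ and $|P|\le L$ joins the candidate set $\mathcal C$ if its length-$q$ prefix and suffix both lie in $\mathcal Q_q$.

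**Second Round.** Publish the encoding of Theorem 4.2 for $\mathcal C$, with $K=N^3$. For each $j$, run the task of Theorem 3.1 on the vectors $x_j(v^{(u)})$ for $u\in\mathcal U_2$, with probability $p_j\doteq s_jb_j/\sum_is_ib_i$. For each $P\in\mathcal C$, output twice the answer to query $a_P$.

### 4.3 Analysis

We first derive Theorem 4.1, and then prove Theorem 4.2.

*Proof of Theorem 4.1.* For **GramHist**, let $\Gamma$ consist of the patterns $Pc$ of length at most $L$ for which $P$ is empty or $f_{\mathcal U}[P]\ge\lambda'$. This set depends only on the data. At most $nL^2/\lambda'\le L^2\sqrt N$ patterns have frequency at least $\lambda'$. Hence
$$|\Gamma|\le\min\{2NL^2,\sigma^{L+1}\}\le4^\ell.$$
With probability at least $1-\beta$, all estimates on $\Gamma$ have error at most $\lambda'$.

On this event, induction on $j$ shows that every query lies in $\Gamma$ and every member of $\mathcal P_j$ has frequency at least $\lambda'$. An unlisted pattern of length at most $L$ has a prefix that was queried and rejected, so its frequency is below $3\lambda'$. There are $\tilde O(n)$ queries and $\tilde O(\sqrt n)$ listed patterns.

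For **SplitHist**, we consider three events. Each fails with probability at most $\beta/3$.

*The division is balanced.* At most $nL^2$ patterns occur in the data, and $\ln n\le\ln N+\varepsilon^{-2}$. By Hoeffding's inequality, $|f_{\mathcal U_i}[P]-f_{\mathcal U}[P]/2|\le\lambda/8$ for all $P$ and both $i$. Fix such a division.

*The candidates are complete.* For each $q$, at most $8nL/\lambda\le L\sqrt N$ patterns of length $q$ have $f_{\mathcal U_1}\ge\lambda/8$. Let $\Gamma$ contain the letters and, for each power of two $q\le L/2$, the concatenations of two such patterns. Then $|\Gamma|\le N^3$. Since $\log L\le\log N$, Corollary 3.2 gives error at most $\lambda/8$ throughout $\Gamma$.

By induction on $q$, all queries lie in $\Gamma$, and all members of $\mathcal Q_q$ have $f_{\mathcal U_1}\ge\lambda/8$. Also, $\mathcal Q_q$ contains every length-$q$ pattern with $f_{\mathcal U_1}\ge3\lambda/8$. Hence $\mathcal C$ contains every pattern with $f_{\mathcal U}\ge\lambda$. A candidate is determined by its length, prefix and suffix, so $|\mathcal C|\le L^3N\le N^3$.

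*The estimates are accurate.* Fix the outcome of the first round. By Theorem 3.1 with $\xi=4\Xi$, the answers estimate $f_{\mathcal U_2}[P]$, for all $P\in\mathcal C$, with error
$$O\Big(\varepsilon^{-1}\sqrt{s_jb_j\,n\,\Xi/p_j}\Big)=O\Big(\varepsilon^{-1}\sqrt{nL(\log N)\Xi}\Big).$$
This is at most $\lambda/8$ for large $C$.

Listed patterns therefore have error at most $\lambda/2$, and unlisted ones have error below $\lambda$. The number of queries and the dimensions are $\tilde O(n)$. ∎

*Proof of Theorem 4.2.* Let $\kappa$ be the least power of two with $\kappa\ge4\log K$.

**Short Patterns.** One map has a coordinate for each candidate shorter than $\kappa$, and marks those that occur in $S$. It has $s=L\kappa$ and $b=1$.

**Scales.** We group the other candidates by length. For $w=1,2,4,\dots$ with $m\doteq\kappa w\le L$, scale $w$ consists of the candidates with $m\le|P|<2m$. Fix a scale, and let $z\doteq1+\log w$.

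**Two Tries.** Take as nodes the empty string and all substrings of the candidates at this scale. There are at most $KL^2+1\le2^\kappa$ nodes. In the *left trie*, the parent of a node is obtained by deleting its first letter. In the *right trie*, it is obtained by deleting its last letter.

Partition each trie into heavy paths, and break these paths just above every depth divisible by $w$. Call the resulting paths *pieces*. A piece has at most $w$ nodes. All depths are below $2\kappa w$, so by Fact 2.2 a path from the root meets at most $3\kappa$ pieces.

A *block* is a pair consisting of a left piece and a right piece. Every pair $(A,Z)$ of a left node and a right node lies in exactly one block.

**Encoding a Set of Cuts.** A *cut* of $S$ is an integer $0\le t<|S|$. It *matches* $(A,Z)$ if $A$ is a suffix of $S[1:t]$ and $Z$ is a prefix of $S[t+1:|S|]$. For a set $J$ of cuts, let $F_J(A,Z)$ indicate that some cut in $J$ matches $(A,Z)$.

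Within a block, list the two pieces from top to bottom as $A_0,A_1,\dots$ and $Z_0,Z_1,\dots$. For $0\le i,j\le w$, put $F(i,j)\doteq F_J(A_i,Z_j)$, or zero if either node does not exist. The vector $x_J(S)$ has a coordinate for each block and each pair of dyadic intervals $[i,i'),[j,j')\subseteq[0,w)$. The value of this coordinate is
$$F(i,j)-F(i',j)-F(i,j')+F(i',j').\tag{3}$$

**Lemma 4.3.** *The vector $x_J(S)$ has entries in $\{-1,0,1\}$, and at most $18|J|\kappa^2z^2$ of them are nonzero. For every $(A,Z)$ there is a $0/1$ vector $e_{A,Z}$ with at most $z^2$ ones, all in the block of $(A,Z)$, such that $\langle e_{A,Z},x_J(S)\rangle=F_J(A,Z)$ for all $S$ and $J$.*

The proof is in the Appendix. Call $P$ *periodic* if it has a period less than $w$. The $t$-th *split* of $P$ is the pair $(P[1:t],P[t+1:|P|])$. We use two maps at each scale.

**Non-Periodic Patterns.** The first map takes $J$ to be all cuts of $S$. For each $0\le t<m$, the value of $F_J$ at the $t$-th split of $P$ is then $\mathbb 1[P\sqsubseteq S]$.

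We claim that these $m$ splits lie in distinct blocks. Suppose splits $t<t'$ share a block. Then $r\doteq t'-t<w$, because a piece has at most $w$ nodes.

- The left parts lie on one path of the left trie, so $P[1:t]$ is a suffix of $P[1:t']$. This gives $P[i]=P[i+r]$ for $i\le t$.
- The right parts lie on one path of the right trie, so $P[t'+1:|P|]$ is a prefix of $P[t+1:|P|]$. This gives $P[i]=P[i+r]$ for $t<i\le|P|-r$.

So $P$ has period $r$, a contradiction.

Let $a_P$ be the average of the vectors $e_{A,Z}$ over the $m$ splits. Their supports are disjoint, so $\|a_P\|_2^2\le z^2/m$. With $s=18L\kappa^2z^2$ and $b=z^2/m$, this map has
$$sb=18L\kappa z^4/w.$$

**Periodic Patterns.** Here the splits can share blocks, so we reduce the number of cuts instead. Let $r<w$ be the smallest period of $P$. Let $t(P)\in[0,r)$ be the offset at which $P[t+1:t+r]$ is lexicographically least. For each periodic candidate $P\sqsubseteq S$ at this scale, with leftmost occurrence $S[o+1:o+|P|]$, put the cut $o+t(P)$ into a set $J(S)$.

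**Lemma 4.4.** *$|J(S)|\le4L/m$.*

The proof is in the Appendix. The second map is $x_{J(S)}(S)$, and $a_P$ is the vector $e_{A,Z}$ of split $t(P)$. If $P\sqsubseteq S$, some cut of $J(S)$ matches this split, by construction. If $P\not\sqsubseteq S$, no cut matches it. With $s=72(L/m)\kappa^2z^2$ and $b=z^2$, this map has $sb=72L\kappa z^4/w$.

**Total Cost.** Each product $sb$ is at least $\kappa$, and
$$\sum_js_jb_j\le L\kappa+90L\kappa\sum_{i\ge0}\frac{(1+i)^4}{2^i}\in O(L\log K).$$

Finally, we keep only the blocks that contain a split of some candidate, since no query uses the others. There are at most $L|\mathcal C|$ such blocks, each with at most $4w^2$ coordinates. To encode $S$, walk down both tries from each cut and look up the blocks that are met. This gives the stated time bounds. ∎

### 4.4 Comparison With Previous Approaches

**GramHist** follows **TreeHist** (Bassily et al., 2017), and its union bound over a data-determined set follows Wu and Wirth (2022).

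The plan of **SplitHist** is to find candidates by doubling and then count along heavy paths. We take this plan from the central-model algorithm of Bernardini et al. (2025). They use one trie, with dyadic sums along its heavy paths. In our notation, that construction has $s\in O(L\log K\log L)$ and $b\in O(\log L)$, which would lose a factor $\log L$ in the error.

Treating a split pattern as a two-dimensional query is classical in text indexing (Kärkkäinen and Ukkonen, 1996). Anchoring a periodic string at its least rotation is also standard (Crochemore et al., 2014). The new step is averaging over splits. A second trie increases the number of nonzero entries, but it supplies $m$ representations of each pattern on disjoint coordinates. The cost then decays geometrically with the scale.

## 5 Lower Bounds

The following theorems complete the proof of Theorem 1.3. They place no restriction on communication or running time.

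**Theorem 5.1 (One Round).** *Suppose a one-round $\varepsilon$-LDP protocol outputs a list of patterns. Suppose that, on every dataset and with probability at least $1-\beta$, the list contains all patterns of frequency at least $\lambda$ and none of frequency zero. Then $\lambda\in\Omega(\varepsilon^{-1}L\sqrt{n\Xi})$.*

Thresholding a substring histogram of error below $\lambda/2$ produces such a list.

**Theorem 5.2 (Full Interaction).** *Every $\varepsilon$-LDP substring histogram with failure probability $\beta$ has error $\Omega(\varepsilon^{-1}\sqrt{nL\Lambda\Xi})$.*

### 5.1 Hard Instances

**Markers.** Assume $0,1\in\Sigma$. We may add two new letters, $\triangleleft$ and $\triangleright$, provided we use strings of length at most $L/6$.

To see this, encode the $\sigma+2$ letters by distinct words $1c^j1$, where $c\in\Sigma\setminus\{1\}$ and $1\le j\le4$. There are $4(\sigma-1)\ge\sigma+2$ such words, and none is a prefix of another. In a concatenation of them, a $1$ is followed by a different letter only at the start of a word. So $P\sqsubseteq S$ if and only if the same holds for their encodings.

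**Segments.** For a header string $H$ and for $X,Y\in\{0,1\}^g$, a *segment* is the string
$$\mathrm{rev}(X)\ \triangleleft\ H\ \triangleright\ Y,$$
where $\mathrm{rev}$ denotes reversal.

A *label* is a pair $\theta=(A,Z)$ of binary strings, each shorter than $g$. Let $\nu_\theta^+$ be uniform on the pairs $(X,Y)$ in which $X$ begins with $A$, $Y$ begins with $Z$, and the next bits of $X$ and $Y$ agree. Define $\nu_\theta^-$ likewise, with the next bits disagreeing. Put $\delta_\theta\doteq\nu_\theta^+-\nu_\theta^-$.

The *witness* of $(H,\theta)$ is the pattern $\mathrm{rev}(A0)\triangleleft H\triangleright Z0$. It occurs in a segment with header $H$ with probability $1/2$ under $\nu_\theta^+$, and never under $\nu_\theta^-$.

To draw a *random label*, choose $|A|$ and $|Z|$ independently and uniformly from $\{0,\dots,g-1\}$, and then choose their bits uniformly.

**Lemma 5.3.** *For every real function $\phi$ of $(X,Y)$, we have $\mathbb E_\theta\langle\phi,\delta_\theta\rangle^2\le4\,\mathrm{Var}[\phi]/g^2$, where the variance is over uniform $(X,Y)$.*

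The proof is in the Appendix.

**Parameters.** Let $M\doteq\lfloor2^{\ell/100}\rfloor\le N^{0.01}$. Since $\ell\le\Lambda\log\sigma$, an index $b\in[M]$ can be written with $\lceil\Lambda/100\rceil$ letters. Each proof chooses a large number $G\le L^2$ and sets
$$\alpha\doteq\frac1{100}\sqrt{G\,\Xi/N}.$$
By (1), $\alpha\le N^{-0.04}$. Since $\ell$ is large, $\ln(M/(32\beta))\ge\Xi/200$. As $16N\alpha^2/G<\Xi/200$, we obtain
$$M\exp(-16N\alpha^2/G)>32\beta.\tag{4}$$

### 5.2 Analysis

*Proof of Theorem 5.1.* Let $g\doteq\lfloor L/100\rfloor$ and $G\doteq g^2$. A segment with header $b\in[M]$ has length at most $L/6$. Suppose, for a contradiction, that $\lambda\le\alpha n/4$.

Draw independent random labels $\theta_1,\dots,\theta_M$, and let $W_b$ be the witness of $(b,\theta_b)$. Define a distribution $\pi_0$ as follows. For each $b$, with probability $\alpha$, the string is one segment with header $b$ and $(X,Y)\sim\nu^-_{\theta_b}$. With the remaining probability $1-M\alpha$, the string is empty. Obtain $\pi_b$ from $\pi_0$ by replacing $\nu_{\theta_b}^-$ with $\nu_{\theta_b}^+$.

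For $0\le b\le M$, let $\mathbb P_b$ be the joint law of the labels and the transcript when the users sample independently from $\pi_b$. For $b\in[M]$, let $E_b$ be the event that the list contains $W_b$ and no other $W_{b'}$. These events are disjoint.

Under $\pi_0$, no $W_b$ occurs in the data. Hence $\sum_b\mathbb P_0[E_b]\le\beta$.

Under $\pi_b$, no other $W_{b'}$ occurs. By a Chernoff bound, $W_b$ has frequency at least $\alpha n/4$, except with probability $e^{-\alpha n/16}\le1/4$. Hence $\mathbb P_b[E_b]\ge1/2$.

Given the labels and the public coins, the users' messages are independent. As in Fact 2.3, a user with string $v$ sends $y$ with probability $\rho(y)(1+\varepsilon\phi_y(v))$, where $|\phi_y|\le1/2$. It follows that $\sum_y\rho(y)\le2$. By Fact A.3, the divergence of this user's message under $\pi_b$ from that under $\pi_0$ is at most
$$2\varepsilon^2\alpha^2\sum_y\rho(y)\langle\phi_y,\delta_{\theta_b}\rangle^2,$$
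where $\phi_y$ is restricted to segments with header $b$.

There is only one round, so $\rho$ and $\phi_y$ do not depend on the labels. Averaging with Lemma 5.3 and summing over the users gives $\mathrm{KL}(\mathbb P_b\|\mathbb P_0)\le4N\alpha^2/G$. By Fact A.3 again,
$$\beta\ge\sum_b\mathbb P_0[E_b]\ge\frac M4\exp(-8N\alpha^2/G).$$
This contradicts (4). Hence $\lambda>\alpha n/4\in\Omega(\varepsilon^{-1}L\sqrt{n\Xi})$. ∎

An interactive protocol could first locate these labels. The next instance prevents this by using many short, nearly uniform segments.

*Proof of Theorem 5.2.* Let
$$g\doteq\lfloor\Lambda/100\rfloor,\qquad T\doteq\max\{1,\lfloor L/(6\Lambda)\rfloor\},\qquad G\doteq Tg^2\in\Omega(L\Lambda).$$
A string consists of $T$ segments. The $i$-th has header $(i,b)$ for some $b\in[M]$, where $i$ is written with $\lceil\log T\rceil$ bits.

If $T=1$, the string has length at most $0.03\Lambda+3\le L/6$. Otherwise $\Lambda=\ell=\log N$ and $\log T\le0.45\Lambda$. Each segment then has length at most $\Lambda$, and the total is again at most $L/6$.

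Suppose, for a contradiction, that the error is at most $\alpha n/8$.

*The Instances.* Let $\mu$ choose $(b,X,Y)$ uniformly and independently in every segment. For each $b\in[M]$, independently draw a uniform position $i_b\in[T]$, a random label $\theta_b$ and a uniform sign.

Let $\Delta_b$ be this sign times the following product measure. In segment $i_b$, the header is $(i_b,b)$ and $(X,Y)$ is weighted by $\delta_{\theta_b}$. The other segments are uniform.

Draw a uniform subset $I\subseteq[M]$, and let the users sample independently from
$$\pi_I\doteq\mu+\alpha\sum_{b\in I}\Delta_b.$$
This is a probability distribution. Indeed, each $\Delta_b$ has total mass zero, $|\Delta_b|\le M4^g\mu$ pointwise, and $\alpha M^24^g\le1$.

*Accuracy Reveals $I$.* Whether a witness with header $(i,b)$ occurs depends only on segment $i$. For $b'\ne b$, the measure $\Delta_{b'}$ gives this event weight zero. If $i_{b'}=i$, the headers differ. If $i_{b'}\ne i$, the marginal of $\Delta_{b'}$ on segment $i$ vanishes.

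So if $b\notin I$, every witness with index $b$ has the same probability under $\pi_I$ as under $\mu$. If $b\in I$, the probability of the witness of $((i_b,b),\theta_b)$ changes by $\alpha/2$.

There are at most $TM4^g\le2^\ell$ witnesses. By Hoeffding's inequality, with probability at least $1-\beta$, all their frequencies are within $\sqrt{n\Xi}$ of their means. This is less than $\alpha n/8$, because $G$ is large.

Let $\hat I(y)$ contain $b$ exactly when some witness with index $b$ has an estimate more than $\alpha n/4$ away from its expected frequency under $\mu$. Then
$$\Pr[\hat I\ne I]\le2\beta\le1/4.\tag{5}$$

*Every Transcript Has Many Explanations.* Fix a transcript $y$. Let $\mathcal L_y(I)$ be the average of $\Pr_{\pi_I}[y]$ over the positions, labels and signs. Take $b\notin I$, and fix all these choices except the sign of $\Delta_b$. By Fact 2.3,
$$\Pr{}_{\pi_I\pm\alpha\Delta_b}[y]=\Pr{}_{\pi_I}[y]\prod_u(1\pm\eta_u),\qquad\eta_u\doteq\frac{\varepsilon\alpha\langle\phi_{u,y},\Delta_b\rangle}{1+\varepsilon\langle\phi_{u,y},\pi_I\rangle}.$$
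Here $\eta_u^2\le4\varepsilon^2\alpha^2\langle\phi_{u,y},\Delta_b\rangle^2\le4\alpha^2\le1/2$. By the AM–GM inequality, the average of the two products is at least
$$\prod_u(1-\eta_u^2)^{1/2}\ge\exp\Big(-\sum_u\eta_u^2\Big).$$
Now apply Jensen's inequality over $(i_b,\theta_b)$, and average over the remaining choices. This gives
$$\mathcal L_y(I\cup\{b\})\ge e^{-R_b(y)}\mathcal L_y(I),\qquad R_b(y)\doteq4\varepsilon^2\alpha^2\sum_u\mathbb E_{i_b,\theta_b}\langle\phi_{u,y},\Delta_b\rangle^2.\tag{6}$$

To bound $R_b(y)$, consider any $\phi$ with $|\phi|\le1/2$. Let $\phi_i(b,X,Y)$ be its conditional expectation under $\mu$, given segment $i$. The segments are independent, so the centered $\phi_i$ are orthogonal projections of $\phi$ onto mutually orthogonal subspaces. Hence $\sum_i\mathrm{Var}[\phi_i]\le\mathrm{Var}_\mu[\phi]\le1/4$. By Lemma 5.3 and the law of total variance,
$$\frac1M\sum_b\mathbb E\langle\phi,\Delta_b\rangle^2\le\frac4{Tg^2}\sum_i\frac1M\sum_b\mathrm{Var}[\phi_i(b,\cdot,\cdot)]\le\frac1G.$$
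So the average of $R_b(y)$ over $b$ is at most $4N\alpha^2/G$. At most $M/4$ indices can have $R_b(y)>16N\alpha^2/G$.

*Conclusion.* Suppose $|\hat I(y)|\le M/2$. Then at least $M/4$ indices $b\notin\hat I(y)$ have $R_b(y)\le16N\alpha^2/G$. The sets $\hat I(y)\cup\{b\}$ are distinct values of $I$ on which the guess $\hat I(y)$ is wrong. Summing (6) over these $y$ and $b$,
$$\Pr[\hat I\ne I]=2^{-M}\sum_y\sum_{I\ne\hat I(y)}\mathcal L_y(I)\ \ge\ \frac M4\,e^{-16N\alpha^2/G}\,\Pr\big[\hat I=I,\ |I|\le M/2\big].$$
By (5), the last probability is at least $1/2-1/4$. Thus $2\beta\ge(M/16)e^{-16N\alpha^2/G}$, contradicting (4). The error therefore exceeds $\alpha n/8\in\Omega(\varepsilon^{-1}\sqrt{nL\Lambda\Xi})$. ∎

The witnesses in this proof have length $O(\Lambda)$. Short patterns alone thus force the error that **SplitHist** achieves on all patterns.

### 5.3 Comparison With Previous Approaches

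Edmonds et al. (2020) characterize one-round protocols for general linear queries through a factorization norm. Their bounds match up to logarithmic factors in the size of the workload. Here that size is exponential in $L$, so the characterization alone does not determine the exponent of $L$. The averaged divergence bound in Theorem 5.1 is in the style of their argument and that of Duchi et al. (2018).

Duchi and Rogers (2019) and Joseph et al. (2019) prove lower bounds against fully interactive protocols for estimation and testing. Inequality (6) is an analogue of the classical bound for symmetric shifts of a Gaussian measure. It holds for each transcript separately, which is why it is unaffected by interaction and yields both terms of $\Xi$ at once.

## 6 Related Work

**Heavy Hitters.** Bassily and Smith (2015) gave the first efficient succinct histogram with optimal dependence on $n$, $d$ and $\varepsilon$. Bassily et al. (2017) reduced the server time to $\tilde O(n)$, and Bun et al. (2019) obtained the optimal dependence on $\beta$. Wu and Wirth (2022) removed the need for error-correcting codes when $\beta$ is inverse polynomial. Fanti et al. (2016) and Apple (2017) collect fragments of strings, with the aim of reassembling whole frequent strings.

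**Substrings.** With a trusted curator, Bernardini et al. (2025) obtain error $L/\varepsilon$ under pure privacy. Under approximate privacy they obtain $\sqrt L/\varepsilon$ for the counts studied here. Both bounds hide logarithmic factors. Guo et al. (2026) give a faster mining algorithm, and Lebeda and Wu (2027) determine the optimal pure-privacy error for prefixes. We know of no earlier tight bounds for substrings in the local model. Our results count the users who hold a pattern, and do not address its total number of occurrences.

**Interaction.** Kasiviswanathan et al. (2011) first separated interactive from non-interactive local protocols, using a learning problem designed for that purpose. Aamand et al. (2025) give a separation for quantile estimation.

## References

- A. Aamand, F. Boninsegna, A. Gentle, J. Imola, and R. Pagh. Lightweight protocols for distributed private quantile estimation. arXiv:2502.02990, 2025.
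- Apple. Learning with privacy at scale. *Apple Machine Learning Journal*, 2017.
- R. Bassily, K. Nissim, U. Stemmer, and A. Thakurta. Practical locally private heavy hitters. *NeurIPS*, 2017.
- R. Bassily and A. Smith. Local, private, efficient protocols for succinct histograms. *STOC*, 2015.
- G. Bernardini, P. Bille, I. L. Gørtz, and T. A. Steiner. Differentially private substring and document counting. *PODS*, 2025.
- S. Boucheron, G. Lugosi, and P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.
- M. Bun, J. Nelson, and U. Stemmer. Heavy hitters and the structure of local privacy. *ACM Trans. Algorithms*, 2019.
- M. Crochemore, C. Iliopoulos, M. Kubica, J. Radoszewski, W. Rytter, and T. Waleń. Extracting powers and periods in a word from its runs structure. *Theor. Comput. Sci.*, 2014.
- R. DeVore. Deterministic constructions of compressed sensing matrices. *J. Complexity*, 2007.
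- J. Duchi, M. Jordan, and M. Wainwright. Minimax optimal procedures for locally private estimation. *JASA*, 2018.
- J. Duchi and R. Rogers. Lower bounds for locally private estimation via communication complexity. *COLT*, 2019.
- A. Edmonds, A. Nikolov, and J. Ullman. The power of factorization mechanisms in local and central differential privacy. *STOC*, 2020.
- G. Fanti, V. Pihur, and Ú. Erlingsson. Building a RAPPOR with the unknown. *PoPETs*, 2016.
- N. Fine and H. Wilf. Uniqueness theorems for periodic functions. *Proc. AMS*, 1965.
- P. Guo, R. Holland, and H. Wu. Fast and optimal differentially private frequent-substring mining. arXiv:2603.09166, 2026.
- M. Joseph, J. Mao, S. Neel, and A. Roth. The role of interactivity in local differential privacy. *FOCS*, 2019.
- J. Kärkkäinen and E. Ukkonen. Lempel–Ziv parsing and sublinear-size index structures for string matching. *WSP*, 1996.
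- S. Kasiviswanathan, H. Lee, K. Nissim, S. Raskhodnikova, and A. Smith. What can we learn privately? *SIAM J. Comput.*, 2011.
- W. Kautz and R. Singleton. Nonrandom binary superimposed codes. *IEEE Trans. Inf. Theory*, 1964.
- C. J. Lebeda and H. Wu. Hierarchies for free: Optimal pure-DP heavy hitters on trees. arXiv:2612.48697, 2027.
- D. Sleator and R. Tarjan. A data structure for dynamic trees. *JCSS*, 1983.
- S. Warner. Randomized response: A survey technique for eliminating evasive answer bias. *JASA*, 1965.
- H. Wu and A. Wirth. Asymptotically optimal locally private heavy hitters via parameterized sketches. *AISTATS*, 2022. arXiv:2106.07815.
- M. Zhou, T. Wang, T-H. H. Chan, G. Fanti, and E. Shi. Locally differentially private sparse vector aggregation. *IEEE S&P*, 2022.

# Supplementary Material

Appendix A lists the standard inequalities we use. Appendices B, C and D contain the remaining proofs for Sections 2, 4 and 5.

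## A Concentration Inequalities

**Fact A.1 (Bernstein; Boucheron et al., 2013, Theorem 2.10).** *Let $Y_1,\dots,Y_n$ be independent, with $\sum_u\mathbb E|Y_u|^k\le(k!/2)Vc^{k-2}$ for all integers $k\ge2$. Then $|\sum_u(Y_u-\mathbb EY_u)|\le\sqrt{2V\xi}+c\xi$ with probability at least $1-2e^{-\xi}$.*

**Fact A.2 (Hoeffding and Chernoff).** *Let $Y$ be a sum of at most $n$ independent $0/1$ variables. Then $\Pr[|Y-\mathbb EY|>t]\le2e^{-2t^2/n}$, and $\Pr[Y<\mathbb EY/2]\le e^{-\mathbb EY/8}$.*

**Fact A.3 (Divergences).** *We have $\mathrm{KL}(\mathbb P\|\mathbb Q)\le\sum_y(\mathbb P[y]-\mathbb Q[y])^2/\mathbb Q[y]$. Moreover, if $\mathbb P[E]\ge1/2$, then $\mathbb Q[E]\ge\frac14e^{-2\mathrm{KL}(\mathbb P\|\mathbb Q)}$.*

The second claim of Fact A.3 follows from data processing, which gives $\mathrm{KL}(\mathbb P\|\mathbb Q)\ge\mathbb P[E]\ln(1/\mathbb Q[E])-\ln2$.

## B Proofs For Section 2

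*Proof of Fact 2.3.* A transcript $y$ occurs exactly when each party's coins produce that party's part of $y$. The coins are independent, so the probability of $y$ has the form $q_0(y)\prod_uq_u(y,v^{(u)})$.

If this is zero on every dataset, set $\rho(y)=0$. Otherwise, privacy implies that it is positive on every dataset, and that $\max_vq_u(y,v)\le e^\varepsilon\min_vq_u(y,v)$.

Divide $q_u(y,\cdot)$ by the midpoint of its range. The result differs from $1$ by at most $\tanh(\varepsilon/2)\le\varepsilon/2$, so we may write it as $1+\varepsilon\phi_{u,y}$. Absorb the midpoints and $q_0$ into $\rho$, and average over the independent strings. ∎

## C Proofs For Section 4

*Proof of Lemma 4.3.* Within a block, the pairs $(i,j)$ matched by one cut form either the empty set or a rectangle $[0,i_0]\times[0,j_0]$. Hence $F$ is $0/1$-valued and non-increasing in each argument. Expression (3) equals
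$$\big(F(i,j)-F(i',j)\big)-\big(F(i,j')-F(i',j')\big).$$
This is a difference of two numbers in $\{0,1\}$, so it lies in $\{-1,0,1\}$.

*Queries.* By telescoping, the value of (3) on a rectangle is the sum of its values on the unit cells of that rectangle. Since $F$ vanishes when either argument is $w$, the value on $[i,w)\times[j,w)$ is $F(i,j)$. Each side of this rectangle is a disjoint union of at most $z$ dyadic intervals. Let $e_{A_i,Z_j}$ mark the products of these intervals.

*Sparsity.* The left nodes that are suffixes of $S[1:t]$ form a path from the root. So do the right nodes that are prefixes of $S[t+1:|S|]$. Each cut therefore matches pairs in at most $(3\kappa)^2$ blocks.

Consider a block in which $c\ge1$ cuts of $J$ have a match. The set where $F=1$ is a union of $c$ rectangles anchored at the origin. It is a staircase with at most $c$ maximal points and at most $c-1$ inner corners. On unit cells, (3) equals $+1$ at the maximal points, $-1$ at the inner corners, and zero elsewhere.

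A dyadic rectangle with nonzero value must contain one of these cells, and each cell lies in $z^2$ dyadic rectangles. The block thus has at most $2cz^2$ nonzero coordinates. Summing over the blocks gives at most $2z^2\cdot9\kappa^2|J|$. ∎

*Proof of Lemma 4.4.* Call an interval of positions of $S$ a *run* if it has length at least $m$, its smallest period $r$ is less than $w$, and it cannot be extended on either side while keeping period $r$. Note that $2w\le m/2$, since $\kappa\ge4$.

*Each run yields at most two cuts.* The length-$r$ substrings of a run are the rotations of its first $r$ letters. These rotations are distinct, since otherwise the run would have a smaller period. So the least rotation starts only at offsets in one residue class modulo $r$.

Let $P\sqsubseteq S$ be a periodic candidate with smallest period $r$. Its leftmost occurrence extends to a run with smallest period $r$. This occurrence starts at an offset below $r$ within the run, since otherwise it could be shifted left by $r$. As $|P|\ge2r$, the pattern contains all $r$ rotations. Its cut is therefore at an offset below $2r$ at which the least rotation starts. There are two such offsets.

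*There are at most $2L/m$ runs.* Suppose two runs, with smallest periods $r$ and $r'$, share at least $2w$ positions. By Fact 2.1, the shared part has period $\gcd(r,r')$. It contains a full period of each run, so both runs have period $\gcd(r,r')$, and $r=r'$. Their union then has period $r$, and by maximality the runs coincide.

Distinct runs thus share fewer than $m/2$ positions, so their starting positions differ by more than $m/2$. All runs start within the first $L-m+1$ positions. Hence there are at most $1+2(L-m)/m\le2L/m$ of them. ∎

## D Proofs For Section 5

*Proof of Lemma 5.3.* For $\theta=(A,Z)$, write $|\theta|\doteq|A|+|Z|$. Let $h_\theta$ equal $+1$ on the support of $\nu_\theta^+$, $-1$ on the support of $\nu_\theta^-$, and zero elsewhere.

This function is the product of the Haar function of $A$ in the variable $X$ and the Haar function of $Z$ in the variable $Y$. Under the uniform distribution, the $h_\theta$ are therefore orthogonal and have mean zero. Moreover,
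$$\mathbb E[h_\theta^2]=2^{-|\theta|},\qquad\langle\phi,\delta_\theta\rangle=2^{|\theta|+1}\,\mathbb E[\phi h_\theta].$$
A random label equals $\theta$ with probability $2^{-|\theta|}/g^2$. By Bessel's inequality,
$$\mathbb E_\theta\langle\phi,\delta_\theta\rangle^2=\frac4{g^2}\sum_\theta\frac{\mathbb E[\phi h_\theta]^2}{\mathbb E[h_\theta^2]}\le\frac{4\,\mathrm{Var}[\phi]}{g^2}.\qquad∎$$
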